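\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[british]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{NN}}

\begin{document}

\title{On the role of the source distribution in the approximation capacity of deep generative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Li and Wang showed that ReLU networks of width $W$ and depth $L$ can transform any absolutely continuous source on $\bR$ into any target on $\bR^d$ with a finite moment of order $q>p$, up to a $p$-Wasserstein error of essentially $(W^2L)^{-1/d}$. We improve this bound without further assumptions on either distribution. Once the depth exceeds a constant, the error is at most of order
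$$
(W^2L^2\log W)^{-1/d}+\eta^{1/p+1/d}(W^2L)^{-1/d},
$$
where $\eta$ is the mass lost when the height and the support of the source density are truncated at $W^{cL}$. Hence the error is $o((W^2L)^{-1/d})$ for every source, and it is $O((W^2L^2\log W)^{-1/d})$ under a logarithmic integrability condition of order $p/(p+d)$. We also prove lower bounds for networks with arbitrary real weights. They show that the exponent $p/(p+d)$ is critical, and they match both terms when the width is bounded or the depth is at most polynomial in the width.
\end{abstract}

\section{Introduction}

A deep generative model produces samples by passing a random input, drawn from a source distribution, through a neural network \citep{goodfellow,arjovsky}. One part of the error analysis of such a model is the approximation error of the generator: the distance from the target to the distributions that networks of a given size can produce \citep{huang22}.

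The basic estimate is due to Yang, Li and Wang \citep[Theorem 2.1]{ylw}. Let $\nu$ be any absolutely continuous source on $\bR$, and let $\mu$ be a target on $\bR^d$ with finite moment $M_q(\mu)$ of order $q>p$. For width $W\ge 7d+1$ and depth $L\ge2$, they proved
\begin{equation}\label{old}
\cW_p(\mu,\NN(W,L)_\#\nu)\le C(M_q^q(\mu)+1)^{1/p}(W^2L)^{-1/d},
\end{equation}
with an extra factor $(\log W^2L)^{1/d}$ when $q\le p+p/d$. Their network generates a discrete distribution with about one atom per parameter. In function approximation, deep networks are known to do better than their number of parameters suggests. Does this remain true when the input has an arbitrary density and the target has heavy tails? Which property of the source determines the rate?

\subsection{Our contributions}

We keep the assumptions of \eqref{old} on the source, the target and the width, and we require the depth to exceed a constant. Theorem \ref{upper} then improves \eqref{old} for every source, by a factor that tends to zero as the network grows. For Gaussian, uniform and Cauchy sources, and for every compactly supported source of finite differential entropy, the rate becomes $(W^2L^2\log W)^{-1/d}$ for all $q>p\ge1$. At fixed width this doubles the exponent. We do not assume that the density is continuous, bounded or positive on any interval.

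The dependence on the source cannot be removed. Theorem \ref{lower} gives sources on which every network leaves a definite amount of mass in $O(W^2L)$ tiny cubes. The two theorems together reveal a phase transition. If the mass lost by truncating the source at level $2^t$ decays like $t^{-a}$, the worst-case error is of order
$$
(W^2L)^{-1/d}\,(L\log W)^{-\min\{1/d,\ a(1/p+1/d)\}}.
$$
This is exact up to constants when the width is bounded or the depth is at most polynomial in the width. For the remaining architectures our bounds may differ by a factor $(\log L)^{1/d}$, and we do not close this gap.

\subsection{Related work}

To our knowledge, the rate in \eqref{old} has not been improved under its original assumptions, except that the extra logarithm can be removed by Pierce's lemma from quantization theory \citep[Section 6]{graf}. Other results on generative networks concern special sources. The papers \citep{bailey,perekrestenko,riegler} use space-filling constructions with uniform or Gaussian inputs. Recently, Huang, Pang, Wang and Lin \citep{huang26} proved that $L$ iterations of a single ReLU layer generate any target on a cube from a uniform source with error $O(L^{-1/d})$, which is optimal for such recurrences.

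Rates faster than the parameter count come from the bit extraction technique of \citep{bartlett98,bartlett19}, which was brought to function approximation in \citep{yarotsky}. The quantity $W^2L^2\log W$ appears for H\"older functions in \citep{shen,nagler}, and rates in terms of $W^2L^2$ are known for Sobolev and Besov functions \citep{siegelA,yang25}. These estimates refer to the Lebesgue measure on a cube. They can be applied to a transport map when the source and the target are sufficiently regular, so an acceleration in that case is to be expected. They do not cover densities that are merely integrable or logarithmically integrable. In the opposite direction, \citep{sontag,siegelB} showed that interpolating $N$ irregularly spaced points requires a number of parameters proportional to $N$; see also \citep{yangyang}. Theorem \ref{lower}(b) is an analogue for distributions. The difference is that a generator is not prescribed any value and may ignore some of the points.

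Several ingredients of our proofs are borrowed. Quantiles along a Hilbert curve are used in \citep{li22,huang26}, and unassigned mass is passed to a coarser stage in \citep{chevallier,huang26}. Iterated triangle waves come from \citep{telgarsky,bailey}. Lemma \ref{partition} is a simple case of the partitions in \citep{stromquist}. Lemma \ref{hash} quantifies Poincar\'e's observation that a large multiple of a continuous random variable is almost uniform modulo one, with a random multiplier as in the leftover hash lemma \citep{ill}. The proof of Theorem \ref{lower}(a) follows the packing argument of \citep{huang26}, with the sign counts of \citep{goldberg,bartlett19}.

\subsection{Notation and definition}

Logarithms are to base two, $|\cdot|$ is the Euclidean norm and $\sigma(x)=\max\{x,0\}$. We write $\NN(W,L)$ for the maps $\phi:\bR\to\bR^d$ computed by ReLU networks with at most $L$ hidden layers, at most $W$ neurons in each, and arbitrary real weights. The push-forward of $\nu$ is $\phi_\#\nu=\nu\circ\phi^{-1}$, and $U_d$ is the uniform distribution on $[0,1]^d$. For $1\le p<\infty$, the Wasserstein distance $\cW_p(\mu,\mu')$ is the infimum of $(\mathbb E|X-X'|^p)^{1/p}$ over all couplings $X\sim\mu$, $X'\sim\mu'$. We put
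$$
\cW_p(\mu,\NN(W,L)_\#\nu):=\inf_{\phi\in\NN(W,L)}\cW_p(\mu,\phi_\#\nu),
\qquad M_q(\mu):=\Big(\int|x|^q\,d\mu(x)\Big)^{1/q}.
$$
Throughout, $d\in\bN$, $1\le p<q<\infty$ and $W\ge7d+1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,q,d$ and may change from line to line. ``Piecewise linear'' includes continuity.

\section{Approximation capacity of generative networks}

\subsection{Upper bounds in Wasserstein distances}

Our construction cuts the source into about $W^2L$ blocks, and then divides each block into about $L\log W$ cells with a single rapidly oscillating function. Each cell is sent to one point of $\bR^d$. The points are chosen so that their list has a description of bounded length per point, which allows the network to store it. The oscillating function divides the source evenly, except for a part that is too concentrated or too remote. The following quantity measures that part.

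\begin{definition}[Excess mass]
The excess mass of a probability distribution $\nu$ on $\bR$ with density $f$ is
$$
\eta_\nu(t):=1-\int_{-2^t}^{2^t}\min\{f(z),2^t\}\,dz,\qquad t\ge0.
$$
\end{definition}

By monotone convergence, $\eta_\nu(t)$ decreases to zero for every absolutely continuous $\nu$. Our main result is the following.

\begin{theorem}\label{upper}
There are constants $c,C,L_0$, depending only on $p,q,d$, with the following property. Let $\nu$ be an absolutely continuous probability distribution on $\bR$, and let $\mu$ be a probability distribution on $\bR^d$ with $M_q(\mu)<\infty$. Then, for all $W\ge7d+1$ and $L\ge L_0$,
$$
\cW_p(\mu,\NN(W,L)_\#\nu)\le CM_q(\mu)\Big\{(W^2L^2\log W)^{-1/d}+\eta_\nu(cL\log W)^{\frac1p+\frac1d}\,(W^2L)^{-1/d}\Big\}.
$$
\end{theorem}

For a source on $\bR^m$, the theorem can be applied to any one-dimensional marginal. To state its consequences, we introduce the worst-case error
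$$
\cE(\nu;W,L):=\sup_{M_q(\mu)\le1}\cW_p(\mu,\NN(W,L)_\#\nu).
$$

\begin{corollary}\label{fast}
Let $\nu$ have density $f$, and let $L\ge L_0$.
\begin{itemize}
\item[(a)] $\cE(\nu;W,L)=o((W^2L)^{-1/d})$ as $WL\to\infty$.
\item[(b)] If $I:=\int f(z)\log^{p/(p+d)}(2+|z|+f(z))\,dz<\infty$, then
$$
\cE(\nu;W,L)\le CI^{\frac1p+\frac1d}(W^2L^2\log W)^{-1/d}.
$$
\end{itemize}
\end{corollary}

Part (a) holds because $L\log W\to\infty$. Part (b) follows from Markov's inequality, which gives $\eta_\nu(t)\le\nu(\{z:\max\{|z|,f(z)\}>2^t\})\le It^{-p/(p+d)}$.

Some restriction on the depth is necessary. Take $d=1$, $L=2$ and $\nu=U_1$. A network then has at most $n=(W+1)^2$ linear pieces, so the distribution function of $\phi_\#\nu$ is affine between at most $2n$ exceptional points. Let $\mu$ be uniform on the midpoints of $4n$ equal subintervals of $[0,1]$. At least $2n$ subintervals have no exceptional point in their interior, and each contributes at least $cn^{-2}$ to the $L^1$ distance between the two distribution functions. Thus $\cW_1(\mu,\phi_\#\nu)\ge cW^{-2}$, and \eqref{old} cannot be improved in this case.

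\subsection{Lower bounds and the critical integrability}

The lower bounds involve the quantity
$$
\Lambda:=\min\{W,\log(WL)\}\ge\log W.
$$
For $A\ge1$, we call $(W,L)$ \emph{$A$-admissible} if $L\le W^A$ or $W\le A$. In this case $\Lambda\le(A+1)\log W$.

\begin{theorem}\label{lower}
There are absolute constants $c_*,C_*>0$ such that the following hold for all $W\ge7d+1$ and $L\ge2$.
\begin{itemize}
\item[(a)] For every probability distribution $\nu$ on $\bR$, there is a probability distribution $\mu$ on $[0,1]^d$ with
$$
\cW_1(\mu,\NN(W,L)_\#\nu)\ge c_*(W^2L^2\Lambda)^{-1/d}.
$$
\item[(b)] There is a probability distribution $\rho_{W,L}$ on $[0,1]$, with density at most $2^{C_*L\Lambda}$, such that every probability distribution $\nu\ge\eta\rho_{W,L}$ with $(WL)^{-1}\le\eta\le1$ satisfies
$$
\cW_p(U_d,\NN(W,L)_\#\nu)\ge c_*\,\eta^{\frac1p+\frac1d}(W^2L)^{-1/d}.
$$
\end{itemize}
\end{theorem}

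The case $\eta=1$ shows that no bound which is uniform over all sources can beat $(W^2L)^{-1/d}$, even for the uniform target. More generally, for a non-increasing function $\omega:[0,\infty)\to[0,1]$, let $\cV(\omega)$ be the class of absolutely continuous sources with $\eta_\nu\le\omega$. On every such class there is a lower bound of the same form as Theorem \ref{upper}.

\begin{corollary}\label{classes}
For every $\omega$ as above and every $L\ge2$,
$$
\sup_{\nu\in\cV(\omega)}\cE(\nu;W,L)\ge c\Big\{(W^2L^2\Lambda)^{-1/d}+\omega(C_*L\Lambda)^{\frac1p+\frac1d}(W^2L)^{-1/d}\Big\}.
$$
In particular, if $\omega(t)=(1+t)^{-a}$ with $a>0$, then for $A$-admissible $(W,L)$ with $L\ge L_0$,
$$
\sup_{\nu\in\cV(\omega)}\cE(\nu;W,L)\asymp
\begin{cases}
(W^2L^2\log W)^{-1/d},&a\ge p/(p+d),\\
(W^2L)^{-1/d}(L\log W)^{-a(1/p+1/d)},&a<p/(p+d),
\end{cases}
$$
with constants depending only on $p,q,d,a,A$.
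\end{corollary}

The extremal source in Corollary \ref{classes} depends on the architecture. The next result shows that both parts of Corollary \ref{fast} are optimal for a fixed source as well.

\begin{corollary}\label{fixed}
Let $(W_i,L_i)$ be a sequence with $L_i\ge2$ and $W_iL_i\to\infty$.
\begin{itemize}
\item[(a)] For any positive $\epsilon_i\to0$, there is an absolutely continuous $\nu$ on $[0,1]$ such that $\cE(\nu;W_i,L_i)\ge\epsilon_i(W_i^2L_i)^{-1/d}$ for infinitely many $i$.
\item[(b)] If all $(W_i,L_i)$ are $A$-admissible and $0<a<p/(p+d)$, there is a source $\nu$ on $[0,1]$ whose density satisfies $\int f\log^a(2+f)<\infty$, and for which
$$
\limsup_{i\to\infty}\,(W_i^2L_i^2\log W_i)^{1/d}\,\cE(\nu;W_i,L_i)=\infty.
$$
\end{itemize}
\end{corollary}

\section{Proofs of main theorems}

\subsection{Partition of the source distribution}

A network cannot in general isolate the excess mass of the source. We therefore share it among the blocks in proportion to their masses.

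\begin{lemma}\label{partition}
Let $\nu$ be an absolutely continuous probability distribution on $\bR$, and let $\nu'\le\nu$ be a measure of mass $1-\eta$. Let $e_0,\dots,e_{B-1}>0$ have sum one. Then $\bR$ can be cut at no more than $2B$ points, and the resulting intervals grouped into sets $E_0,\dots,E_{B-1}$, so that $\nu(E_b)=e_b$ and $\nu'(E_b)=(1-\eta)e_b$ for all $b$.
\end{lemma}

\begin{proof}
We remove the sets one at a time. Suppose that the remaining set $E$ satisfies $\nu'(E)=(1-\eta)\nu(E)$, and that $w:=e_b/\nu(E)<1$. The distribution function $F$ of $\nu|_E/\nu(E)$ is continuous, so it pushes this measure forward to $U_1$. Hence the sets
$$
E(t):=\{z\in E:F(z)\in[t,t+w)+\bZ\},\qquad t\in[0,1],
$$
all have $\nu$-measure $e_b$. Since $\nu'\le\nu$, the function $t\mapsto\nu'(E(t))$ is continuous. By Fubini's theorem its mean is $w\nu'(E)=(1-\eta)e_b$, so it takes this value at some $t$. Up to a $\nu$-null set, $E(t)$ is the intersection of $E$ with an interval or with the complement of an interval. We take this intersection as $E_b$. It needs at most two new cuts, and $E\setminus E_b$ inherits the property of $E$. The last set is what remains.
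\end{proof}

Let $\Delta(x):=\operatorname{dist}(x,2\bZ)$ be the triangle wave. The next lemma gives one frequency at which it spreads out many bounded densities simultaneously.

\begin{lemma}\label{hash}
Let $g_0,\dots,g_{B-1}:[0,1]\to[0,D]$ be measurable with $\int g_b\le1$, and let $K\ge1$. There exists $0<\xi\le9B^2K^2D$ such that, for every $b$ and every interval $I\subseteq[0,1]$,
$$
\int_0^1g_b(x)\,1_I(\Delta(\xi x))\,dx\le|I|+1/K.
$$
\end{lemma}

\begin{proof}
The function $1_I\circ\Delta$ has the Fourier series $|I|+\sum_{k\ge1}c_k\cos(\pi kx)$, where $|c_k|=|2\int_I\cos(\pi kx)dx|\le4/(\pi k)$. The series converges in $L^2$ on bounded sets. Put $\hat g_b(\xi):=\int_0^1g_b(x)\cos(\pi\xi x)dx$. For $\xi>0$, the integral in the lemma is then at most $|I|+S_b(\xi)$, where
$$
S_b(\xi):=\frac4\pi\sum_{k\ge1}\frac{|\hat g_b(k\xi)|}{k}.
$$
Plancherel's identity gives $\int_0^\infty|\hat g_b(k\xi)|^2d\xi=\|g_b\|_2^2/(2k)\le D/(2k)$. With $X=9B^2K^2D$, the Cauchy--Schwarz inequality yields
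$$
\frac1X\int_0^X\sum_bS_b(\xi)\,d\xi\le\frac{4B}\pi\sqrt{\frac D{2X}}\sum_{k\ge1}k^{-3/2}<3B\sqrt{\frac DX}=\frac1K.
$$
Thus $\sum_bS_b(\xi)<1/K$ for some $\xi\in(0,X]$.
\end{proof}

\subsection{Discrete distributions with prescribed weights}

The masses of the cells will be dictated by the source, and some of them may be large. The next lemma assigns to each prescribed mass a piece of the target with small diameter. It uses at most half of the available mass, which allows it to skip the places where the target is sparse.

We need the fact that the Hilbert curve is a surjection $\Gamma:[0,1]\to[0,1]^d$ with $|\Gamma(s)-\Gamma(t)|\le C|s-t|^{1/d}$ (see \citep{heowen}). For $d=1$ we take the identity.

\begin{lemma}\label{place}
Let $\lambda$ be a finite measure on $[0,1]^d$ of mass at least $2$, and let $w_0,\dots,w_{N-1}\ge0$ have sum one. Then there are measures $\lambda_i$ of mass $w_i$ with $\sum_i\lambda_i\le\lambda$, and points $u_i\in\bZ^d\cap[0,N^{1/d}]^d$, such that
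$$
\sum_i|u_{i+1}-u_i|\le CN,\qquad
\sum_i\int|x-N^{-1/d}u_i|^p\,d\lambda_i(x)\le C\Big(N^{-p/d}+\sum_iw_i^{1+p/d}\Big).
$$
\end{lemma}

\begin{proof}
After scaling $\lambda$ down, we may assume that its mass is $2$. The map $x\mapsto\min\Gamma^{-1}(\{x\})$ is lower semicontinuous, hence a Borel right inverse of $\Gamma$. Push $\lambda$ forward by this map, and let $Q:[0,2]\to[0,1]$ be a quantile function of the result. Then $Q$ is non-decreasing, and $\Gamma\circ Q$ pushes the Lebesgue measure on $[0,2]$ forward to $\lambda$. Put $Q(s)=Q(2)$ for $s>2$.

We select intervals $I_0,I_1,\dots$ from left to right, starting at $s=0$. To find $I_i$, we test the interval $[s,s+w_i]$ and accept it if
$$
Q(s+w_i)-Q(s)\le w_i.
$$
In either case we move $s$ to $s+w_i$, and after a rejection we test again with the same $i$. A rejected interval is shorter than the increment of $Q$ across it, so the rejected intervals have total length at most one. An interval of length zero is accepted at once. The procedure therefore terminates, and the accepted intervals lie in $[0,2]$ and have disjoint interiors.

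Let $\lambda_i$ be the image under $\Gamma\circ Q$ of the Lebesgue measure on $I_i$. Put
$$
t_i:=\lfloor NQ(\min I_i)\rfloor,\qquad u_i:=\lfloor N^{1/d}\Gamma(t_i/N)\rfloor,
$$
rounding each coordinate. The $t_i$ are non-decreasing integers in $[0,N]$, and $|u_{i+1}-u_i|\le C(t_{i+1}-t_i)^{1/d}+\sqrt d\le C(t_{i+1}-t_i)+\sqrt d$. This gives the first estimate. For $s\in I_i$ we have $|Q(s)-t_i/N|\le w_i+1/N$, and hence
$$
|\Gamma(Q(s))-N^{-1/d}u_i|\le C(w_i+1/N)^{1/d}.
$$
Integrating the $p$-th power over $I_i$ and summing gives the second estimate.
\end{proof}

\subsection{Representation of integer sequences}

To keep track of the width, we describe networks as \emph{programs} acting on a vector $x\in\bR^{d+5}$ of registers. A program is a finite list of instructions of the following types, where all the functions $\psi$ are affine. Its cost is the sum of the costs of its instructions.
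\begin{itemize}
\item[(I)] Apply an affine map to $x$. The cost is zero.
\item[(II)] Replace one register by $\psi_0(x)+g(\psi_1(x))$, where $g:\bR\to\bR$ is piecewise linear with at most $N$ breakpoints. The cost is $1+N/W^2$.
\item[(III)] Replace one register by $\sum_{i=1}^Nc_i\sigma(\psi_i(x))$, where the $\psi_i$ depend only on the other registers. The cost is $1+N/W$.
\end{itemize}
The following two lemmas are proved in the appendix.

\begin{lemma}\label{program}
Let $W\ge7d+1$. On any compact set of inputs, a program of cost at most $S$, where $S\ge1$, agrees with a ReLU network of width at most $W$ and depth at most $CS$.
\end{lemma}

For $\ell\in\bN$ we put
\begin{equation}\label{PK}
P:=W^2\ell,\qquad K:=\ell\lfloor\log W\rfloor.
\end{equation}

\begin{lemma}\label{table}
Let $A\ge1$, and let $u_0,\dots,u_{N-1}$ be integers with $N+\sum_i|u_{i+1}-u_i|\le APK$. There is a program of cost at most $CA\ell$ which, whenever one given register holds $i\in\{0,\dots,N-1\}$, adds $u_i$ to a second given register. It uses four further registers as workspace and changes no other register.
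\end{lemma}

\subsection{Proof of Theorem \ref{upper}}

The case $M_q(\mu)=0$ is trivial, so by scaling the output layer we may assume $M_q(\mu)=1$. Fix $\ell\in\bN$, define $P$ and $K$ by \eqref{PK}, and put
$$
\beta:=p/d,\qquad\gamma:=1-p/q>0,\qquad T:=W^\ell,\qquad\eta:=\eta_\nu(\ell\log W).
$$
We will show that, for some integer $L_0\ge2$ depending only on $p,q,d$,
\begin{equation}\label{goal}
\cW_p^p(\mu,\NN(W,L_0\ell)_\#\nu)\le CP^{-\beta}(K^{-\beta}+\eta^{1+\beta}).
\end{equation}
The theorem follows on taking $\ell=\lfloor L/L_0\rfloor\ge L/(2L_0)$, because $\eta_\nu$ is non-increasing.

\medskip\noindent\textbf{Step 1: blocks.}
The target is generated in rounds, each of which takes a quarter of the remaining mass. Let $m_j:=(3/4)^j$, and let $J\ge1$ be the least integer with $m_J^\gamma\le(PK)^{-\beta}$. Then
\begin{equation}\label{J}
J\le C\log(W\ell),\qquad m_J\ge(W\ell)^{-C}.
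\end{equation}
Round $j\in\{0,\dots,J-1\}$ consists of
$$
P_j:=\lceil Pm_j^{\gamma/(2\beta)}\rceil\le P
$$
blocks of mass $m_j/(4P_j)$ each, and round $J$ consists of one block of mass $m_J$. These masses add up to one. Summing a geometric series, we see that the number of blocks is $B\le CP+J+1\le CP$. We number the blocks $0,\dots,B-1$ in the order of the rounds.

Let $\nu'$ have density $\min\{f,T\}1_{[-T,T]}$, where $f$ is the density of $\nu$. Its mass is $1-\eta$. Lemma \ref{partition} gives sets $E_b$ with the prescribed masses such that
\begin{equation}\label{share}
(\nu-\nu')(E_b)=\eta\,\nu(E_b).
\end{equation}
Define $b(z)$ by $z\in E_{b(z)}$. We assign the cut points so that this step function is right-continuous. It has at most $2B$ jumps.

\medskip\noindent\textbf{Step 2: cells.}
Let $\tau(z):=\min\{\sigma(z+T)/(2T),1\}$. By \eqref{J}, each measure $\tau_\#(\nu'|_{E_b})/\nu(E_b)$ has a density on $[0,1]$ bounded by $2T^2/\nu(E_b)\le T^2(W\ell)^C$. Let $\xi$ be given by Lemma \ref{hash} for these densities. Since $W\ell\le W^\ell$,
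\begin{equation}\label{frequency}
\xi\le W^s\quad\text{for some integer }1\le s\le C\ell.
\end{equation}
Define
$$
h(z):=\min\{\lfloor K\Delta(\xi\tau(z))\rfloor,K-1\},\qquad\iota(z):=Kb(z)+h(z).
$$
The cells are the sets $\{\iota=i\}$ for $0\le i<KB$. By Lemma \ref{hash} and \eqref{share}, the $K$ cells of block $b$ satisfy
$$
\frac{\nu(\iota=Kb+r)}{\nu(E_b)}\le\frac2K+\eta_{b,r},\qquad\text{where }\eta_{b,r}\ge0\text{ and }\sum_{r=0}^{K-1}\eta_{b,r}=\eta.
$$
Let $\cI_j$ be the set of indices of the cells of round $j$. For $j<J$ it consists of $N_j:=P_jK$ consecutive integers, and the weights $w_i:=4\nu(\iota=i)/m_j$, $i\in\cI_j$, have sum one. Each $w_i$ is $P_j^{-1}$ times the corresponding ratio above. As $\sum_r\eta_{b,r}^{1+\beta}\le\eta^{1+\beta}$, we obtain
\begin{equation}\label{renyi}
N_j^{-\beta}+\sum_{i\in\cI_j}w_i^{1+\beta}\le CP_j^{-\beta}(K^{-\beta}+\eta^{1+\beta}).
\end{equation}

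\medskip\noindent\textbf{Step 3: the discrete distribution.}
We construct measures $\mu=\mu_0\ge\mu_1\ge\dots\ge\mu_J\ge0$ such that $\mu_j$ has mass $m_j$. Suppose that $\mu_j$ is given and $j<J$, and put $R_j:=(2/m_j)^{1/q}$. Markov's inequality gives $\mu(|x|>R_j)\le m_j/2$. Thus the restriction of $4\mu_j/m_j$ to $[-R_j,R_j]^d$ has mass at least $2$. We rescale this cube to $[0,1]^d$ and apply Lemma \ref{place} with the weights $(w_i)_{i\in\cI_j}$.

After undoing both scalings, we have measures $\lambda_i$ of mass $\nu(\iota=i)$ with $\sum_{i\in\cI_j}\lambda_i\le\mu_j$, and points
\begin{equation}\label{points}
y_i:=\alpha_ju_i-R_j(1,\dots,1),\qquad\alpha_j:=2R_jN_j^{-1/d},\qquad i\in\cI_j.
\end{equation}
Here the $u_i\in\bZ^d\cap[0,N_j^{1/d}]^d$ have total variation at most $CN_j$ along $\cI_j$. By \eqref{renyi} and the choice of $R_j$ and $P_j$,
$$
\sum_{i\in\cI_j}\int|x-y_i|^pd\lambda_i(x)\le Cm_jR_j^pP_j^{-\beta}(K^{-\beta}+\eta^{1+\beta})\le Cm_j^{\gamma/2}P^{-\beta}(K^{-\beta}+\eta^{1+\beta}).
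$$
We put $\mu_{j+1}:=\mu_j-\sum_{i\in\cI_j}\lambda_i$, which has mass $m_{j+1}$.

In the last round we set $\alpha_J=R_J=0$ and $u_i=y_i=0$, so that $y_i$ is still given by the first formula in \eqref{points}. H\"older's inequality gives $\int|x|^pd\mu_J\le m_J^\gamma\le(PK)^{-\beta}$. Let $\Phi(z):=y_{\iota(z)}$. Then $\mu_J\times\delta_0+\sum_{j<J}\sum_{i\in\cI_j}\lambda_i\times\delta_{y_i}$ is a coupling of $\mu$ and $\Phi_\#\nu$. Since $\sum_jm_j^{\gamma/2}\le C$,
\begin{equation}\label{discrete}
\cW_p^p(\mu,\Phi_\#\nu)\le CP^{-\beta}(K^{-\beta}+\eta^{1+\beta}).
\end{equation}

\medskip\noindent\textbf{Step 4: the network.}
We use one register for the index, four as workspace and $d$ for the output.

We first compute $i\mapsto y_i$. The whole sequence $(u_i)$ has length $KB\le CPK$. Its total variation is also at most $CPK$, because the jump between two consecutive rounds is at most $C$ times the number of cells in those rounds. Applying Lemma \ref{table} to each coordinate puts $u_i$ in the output registers at cost $C\ell$. The round $j$ of the index $i$ is interpolated by a piecewise linear function of $i$ with at most $2J$ breakpoints, and $R_j$ by a function of $j$ with at most $J+1$ breakpoints. To multiply a coordinate $u\in[0,PK]$ of $u_i$ by $\alpha_j$, we use
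$$
\alpha_ju=\sum_{r=0}^J(\alpha_r-\alpha_{r-1})\big\{\sigma(u+PK(j-r))-\sigma(PK(j-r))\big\},\qquad\alpha_{-1}:=0.
$$
Indeed, the expression in braces is $u$ for $r\le j$ and zero for $r>j$. We evaluate the sum in the workspace by an instruction of type (III) and copy it back. By \eqref{J}, all these instructions cost at most $C\ell$. Starting with zero in the other registers, the program defines a continuous map $\Psi:[0,KB-1]\to\bR^d$ with $\Psi(i)=y_i$ at the integers.

Next we approximate $\iota$. One hidden layer with two neurons clips $z$ to a compact interval whose interior contains $[-T,T]$ and all cut points. This does not change $\iota(z)$. Because $W$ is an integer, $\Delta(W\Delta(x))=\Delta(Wx)$. By \eqref{frequency}, we therefore obtain $\Delta(\xi\tau(z))$ from $\xi W^{-s}\tau(z)\in[0,1]$ by applying $x\mapsto\Delta(Wx)$ exactly $s$ times. This map has fewer than $W$ breakpoints in $(0,1)$, so the cost is at most $C\ell$.

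The remaining functions, $z\mapsto b(z)$ and $x\mapsto\min\{\lfloor Kx\rfloor,K-1\}$ on $[0,1]$, are right-continuous step functions. We replace each jump by a linear ramp on the interval of length $\delta$ to its left. This uses at most $4B+2K$ breakpoints, so it costs at most $C\ell$. The resulting function $\iota_\delta$ takes values in $[0,KB-1]$, and for each $z$ we have $\iota_\delta(z)=\iota(z)$ once $\delta$ is small enough.

We clear the workspace and run the program for $\Psi$. By Lemma \ref{program}, $\phi_\delta:=\Psi\circ\iota_\delta$ belongs to $\NN(W,L_0\ell)$, with $L_0$ depending only on $p,q,d$. Since $\Psi$ is bounded and independent of $\delta$, dominated convergence gives
$$
\cW_p^p(\Phi_\#\nu,(\phi_\delta)_\#\nu)\le\int|\Phi-\phi_\delta|^pd\nu\to0\qquad\text{as }\delta\to0.
$$
Together with \eqref{discrete}, this proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{lower}}

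By adding zero neurons and identity layers, we may assume that all networks have exactly $L$ hidden layers of $W$ neurons. In this subsection $P$ denotes their number of parameters,
$$
P=(L-1)W^2+(L+d+1)W+d\le2W^2L,
$$
and $\phi_\theta=(\phi_{\theta,1},\dots,\phi_{\theta,d})$ is the network with parameters $\theta\in\bR^P$. Its \emph{pattern} at $z$ is the vector $\varepsilon\in\{0,1\}^{WL}$ indicating which neurons receive a positive input. Wherever the pattern is $\varepsilon$,
$$
\phi_{\theta,l}(z)=a_{\varepsilon,l}(\theta)z+b_{\varepsilon,l}(\theta),
$$
where $a_{\varepsilon,l}$ and $b_{\varepsilon,l}$ are polynomials of degree at most $L+1$.

We use Warren's theorem \citep{warren} in the following form, which follows from \citep[Corollary 2.1]{goldberg}: $s$ real polynomials of degree at most $k\ge1$ in $D$ variables realize at most
\begin{equation}\label{warren}
(8eks)^D
\end{equation}
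sign vectors in $\{-1,0,1\}^s$. Given a finite set $\cT\subseteq\bR$, the \emph{record} of $(\theta,z_1,\dots,z_m)$ consists of the patterns at all the $z_i$ and the signs of all the numbers $\phi_{\theta,l}(z_i)-t$, $t\in\cT$. The following standard count is proved in the appendix.

\begin{lemma}\label{count}
Let $A\ge1$ and $m,|\cT|\le(WL)^A$. The number of records is at most $2^{C_0ADL\Lambda}$, where $C_0$ is an absolute constant. Here $D=P$ if the $z_i$ are fixed and $\theta$ varies, and $D=P+m$ if the $z_i$ vary as well.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
Let $G\ge16$ be even, and suppose that $n:=G^d=xW^2L^2\Lambda$ with $x\ge1$. Assume that every distribution on $[0,1]^d$ can be approximated with $\cW_1$ error less than $1/(128G)$. We show that $x$ is bounded by an absolute constant.

Divide $[0,1)^d$ into $n$ half-open cubes of side $1/G$, and group them in pairs. A word $v\in\{0,1\}^{n/2}$ selects one cube from each pair. Let $\mu_v$ be uniform on the centres of the selected cubes. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there is a set $V$ of at least $2^{n/16}$ words with pairwise Hamming distance at least $n/16$. Call the vector of the masses of the $n$ cubes the histogram of a measure. The histograms of the $\mu_v$, $v\in V$, are at least $1/4$ apart in $\ell^1$.

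For each $v\in V$, choose a network $\phi^v$ and a coupling $X\sim\mu_v$, $Y\sim\phi^v_\#\nu$ with $\mathbb E|X-Y|<1/(128G)$. Then $Y$ lies in the same cube as $X$ unless $|X-Y|\ge1/(2G)$, which has probability at most $1/64$. The histograms of $\mu_v$ and $\phi^v_\#\nu$ therefore differ by at most $1/32$ in $\ell^1$.

Draw $m=1024n^3$ independent points $z_i$ from $\nu$. By Hoeffding's inequality, the proportion of the points $\phi^v(z_i)$ in a given cube deviates from its mean by more than $1/(32n)$ with probability at most $2e^{-2n}$. Since $2n2^{n/2}e^{-2n}<1$, we can fix the $z_i$ so that this happens for no $v$ and no cube. The empirical histogram of $\phi^v$ is then within $1/16$ of the histogram of $\mu_v$, so these empirical histograms are distinct. Hence the networks $\phi^v$ have distinct records for $\cT=\{0,1/G,\dots,1\}$.

As $WL\ge16$ and $W^2L^2\Lambda\le(WL)^3$, Lemma \ref{count} applies with $A=12+\log x$. It gives $n/16\le C_0APL\Lambda$, so $x\le32C_0(12+\log x)$. Thus $x\le x_0$ for an absolute constant $x_0\ge1$. Now take the least even $G\ge16$ with $G^d>x_0W^2L^2\Lambda$. Some target then has error at least $1/(128G)$, and $G\le16(x_0W^2L^2\Lambda)^{1/d}$.
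\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Put $H:=24PWL$ and $\cT:=\{0,1/H,\dots,1\}$. We say that a network \emph{cuts} a closed interval $I$ if one of its coordinates is non-constant on $I$ and takes a value in $\cT$ there. We will find $4P$ intervals such that no network cuts half of them.

Suppose that $\phi_\theta$ cuts $I$, with coordinate $l$ and value $t$. By piecewise linearity, there is $z\in I$ with $\phi_{\theta,l}(z)=t$, and an open interval with endpoint $z$ on which $\phi_{\theta,l}\ne t$ and the pattern is a constant $\varepsilon$. Therefore
\begin{equation}\label{root}
a_{\varepsilon,l}(\theta)\ne0,\qquad\frac{t-b_{\varepsilon,l}(\theta)}{a_{\varepsilon,l}(\theta)}\in I,
\end{equation}
and $\varepsilon$ is the pattern of $\phi_\theta$ at some input.

Divide $[0,1]$ into $G$ closed intervals of length $1/G$, and let $m:=2P$. We count the tuples $(I_1,\dots,I_m)$ of these intervals, with repetitions allowed, whose members are all cut by one network. Attach $(\varepsilon_i,l_i,t_i)$ to $I_i$ as in \eqref{root}. Lemma \ref{count}, with $A=3$, $D=3P$ and no thresholds, leaves at most $2^{9C_0PL\Lambda}$ possibilities for $(\varepsilon_1,\dots,\varepsilon_m)$. There are at most $(d(H+1))^m$ possibilities for the $l_i$ and $t_i$. Once these are fixed, consider the $m(G+2)$ polynomials in $\theta$
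$$
a_{\varepsilon_i,l_i},\qquad\frac gG\,a_{\varepsilon_i,l_i}+b_{\varepsilon_i,l_i}-t_i,\qquad1\le i\le m,\quad0\le g\le G.
$$
Their signs determine the position of each point in \eqref{root} relative to the grid, and so leave at most two choices for each $I_i$. By \eqref{warren}, the number of tuples is at most
$$
2^{9C_0PL\Lambda}\,\big(2d(H+1)\big)^{2P}\,\big(8e(L+1)m(G+2)\big)^P\le2^{C_1PL\Lambda}\,G^P.
$$
Here $C_1$ is absolute, because $d\le W$ and $\log(WL)\le L\Lambda$.

Take $G:=2^{\lceil C_1L\Lambda\rceil+5}$, and draw $4P$ of the $G$ intervals independently and uniformly. For a fixed set of $2P$ draws, the probability that one network cuts them all is at most $2^{C_1PL\Lambda}G^{-P}\le2^{-5P}$. There are fewer than $2^{4P}$ such sets. Hence there are intervals $I_1,\dots,I_{4P}$ such that every network leaves at least $2P$ of them uncut. Let $\rho_{W,L}$ be the average of the uniform distributions on these intervals. Its density is at most $G\le2^{C_*L\Lambda}$, with $C_*:=C_1+6$.

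Now let $\nu\ge\eta\rho_{W,L}$ and $\phi\in\NN(W,L)$. Let $\bar\phi$ be $\phi$ followed by the projection onto $[0,1]^d$. The projection is $1$-Lipschitz and fixes the cube, so $\cW_p(U_d,\phi_\#\nu)\ge\cW_p(U_d,\bar\phi_\#\nu)$. On an uncut interval, each coordinate of $\phi$ is constant or stays in one component of $\bR\setminus\cT$. Thus $\bar\phi$ maps the interval into a cube of side $1/H$. It follows that $\bar\phi_\#\nu$ gives mass at least $\eta/2$ to a union $S$ of $2P$ such cubes.

Put $r:=\frac13(\eta/(8P))^{1/d}$. Since $(WL)^{-1}\le\eta\le1$, we have $r\ge1/H$. The $r$-neighbourhood of $S$ therefore has volume at most $2P(3r)^d=\eta/4$. In any coupling of $\bar\phi_\#\nu$ and $U_d$, mass at least $\eta/4$ must travel a distance at least $r$. Consequently,
\[
\cW_p(U_d,\phi_\#\nu)\ge(\eta/4)^{1/p}\,r\ge\tfrac1{192}\,\eta^{\frac1p+\frac1d}(W^2L)^{-1/d}.\qedhere
\]
\end{proof}

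\subsection{Proofs of Corollaries \ref{classes} and \ref{fixed}}

A distribution on $[0,1]^d$ satisfies $M_q\le1$ after scaling by $d^{-1/2}$, and $\cW_p\ge\cW_1$. Theorem \ref{lower} therefore shows that, whenever $\nu\ge\eta\rho_{W,L}$ with $0\le\eta\le1$,
\begin{equation}\label{both}
\cE(\nu;W,L)\ge c\Big\{(W^2L^2\Lambda)^{-1/d}+\eta^{\frac1p+\frac1d}(W^2L)^{-1/d}\Big\}.
\end{equation}
No restriction on $\eta$ is needed here: if $\eta<(WL)^{-1}\le(L\Lambda)^{-1}$, the first term dominates.

\begin{proof}[Proof of Corollary \ref{classes}]
Let $s:=C_*L\Lambda$, $\eta:=\omega(s)$ and $\nu:=(1-\eta)U_1+\eta\rho_{W,L}$. For $t\le s$ we have $\eta_\nu(t)\le\eta\le\omega(t)$, and for $t\ge s$ we have $\eta_\nu(t)=0$. So $\nu\in\cV(\omega)$, and \eqref{both} gives the first claim. The second follows by comparison with Theorem \ref{upper}, since $a(1/p+1/d)\ge1/d$ exactly when $a\ge p/(p+d)$.
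\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
Given positive $\eta_i\to0$, pass to a subsequence along which $\sum_i\eta_i\le1$ and the numbers $s_i:=C_*L_i\Lambda_i$ satisfy $s_{i+1}\ge2s_i$. Put
$$
\nu:=\Big(1-\sum_i\eta_i\Big)U_1+\sum_i\eta_i\rho_{W_i,L_i}.
$$
Then \eqref{both} holds for $(W_i,L_i)$ with $\eta=\eta_i$. For (a), it suffices to define $\eta_i$ by $c\eta_i^{1/p+1/d}=\epsilon_i$, with $c$ as in \eqref{both}.

For (b), take $a<a'<p/(p+d)$ and $\eta_i:=s_i^{-a'}$. Since $a'(1/p+1/d)<1/d$ and $s_i\asymp L_i\log W_i$, the upper limit is infinite by \eqref{both}. The uniform component and the components with $s_i\le t$ have total density at most $2^t$. Hence $\eta_\nu(t)\le\sum_{s_i>t}\eta_i=O(t^{-a'})$. Finally $\nu(f>2^{t+1})\le2\eta_\nu(t)$, which implies $\int f\log^a(2+f)<\infty$.
\end{proof}

\section{Conclusion}

The rate $(W^2L)^{-1/d}$ of Yang, Li and Wang is the best that holds uniformly over all absolutely continuous sources, but beyond a constant depth it can be improved for each of them. The excess mass of the source controls the improvement. The rate $(W^2L^2\log W)^{-1/d}$ is guaranteed by logarithmic integrability of order $p/(p+d)$, and by no smaller order.

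Two limitations remain. When the width is unbounded and the depth is superpolynomial in it, our lower bounds contain $\Lambda$ in place of $\log W$. The same gap is open for the VC dimension of ReLU networks and for function approximation \citep{bartlett19,nagler}. Also, as in \citep{ylw}, the size of the weights in our construction is not controlled.

\appendix

\section{Remaining proofs}

\subsection{Proof of Lemma \ref{program}}

We use the scalar case of \citep[Lemma 3.1]{ylw}, which builds on \citep{daubechies}. It says that, for $W'\ge8$ and $L'\ge2$, a network of width $W'$ and depth $L'$ represents any piecewise linear $g:\bR\to\bR$ that is constant on its two unbounded pieces and has at most $(W'-2)\lfloor(W'-2)/6\rfloor\lfloor L'/2\rfloor+2$ breakpoints.

On a compact set of inputs, all quantities in the program are bounded. Each of them can thus be carried through a layer by one neuron, as $x=\sigma(x+R)-R$ with $R$ large. We carry the $d+5$ registers in this way. This leaves $W':=W-d-5$ free neurons per layer, and $W\ge7d+1$ implies $W'\ge W/4\ge2$. After each instruction, the registers are affine functions of the last layer built so far. In particular, instructions of type (I) need no layer.

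For type (III), we set the register to zero and add $W'$ terms per layer. This takes $\lceil N/W'\rceil\le4(1+N/W)$ layers.

For type (II), suppose first that $W'\ge8$. We make $g$ constant on either side of a compact interval containing the range of $\psi_1$, which adds at most two breakpoints. The cited lemma then computes $g(\psi_1(x))$ on the free neurons in $C(1+N/W^2)$ layers. If $W'<8$, then $W<32$. We write $g$ as an affine function plus a combination of $N$ ReLUs and evaluate one of them per layer, keeping the partial sum in a second free neuron. This takes at most $N+1\le C(1+N/W^2)$ layers. \qed

\subsection{Proof of Lemma \ref{table}}

Write $u_i=u_0+v_i^+-v_i^-$, where $v_i^\pm:=i+\sum_{j<i}\sigma(\pm(u_{j+1}-u_j))$. Both sequences are strictly increasing and take integer values in $[0,APK)$. It therefore suffices to add or subtract one such sequence $v_i$. We describe the addition to a register $y$; for the subtraction, reverse the signs of the updates of $y$.

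Write $v_i=Kb_i+s_i$ with $0\le s_i<K$. For each $b$, let $\mathsf w_b$ be the binary word, with positions $0,\dots,K-1$ from left to right, that has a one at position $s$ exactly when $Kb+s$ is a term of the sequence. Put $r_i:=i-\min\{j:b_j=b_i\}$. Then $s_i$ is the position of the $(r_i+1)$-th one in $\mathsf w_{b_i}$. Equivalently,
\begin{equation}\label{prefix}
s_i=\#\{\text{non-empty prefixes of }\mathsf w_{b_i}\text{ with at most }r_i\text{ ones}\}.
\end{equation}
Let $x_i\in[0,2^K)$ be the integer with binary expansion $\mathsf w_{b_i}$. The sequence $b_i$ is non-decreasing and takes at most $AP+1$ values, and $Kb_i$, $x_i$ and $r_i-i$ depend only on $b_i$. Each of them is therefore interpolated by a piecewise linear function of $i$ with at most $2AP+2$ breakpoints. At cost $CA\ell$, we add $Kb_i$ to $y$ and load $x_i$ and $r_i$ into workspace registers $x$ and $r$.

It remains to add $s_i$. Let $k:=\lfloor\log W\rfloor$, so that $K=k\ell$, and identify each $a\in\{0,\dots,2^k-1\}$ with its word of $k$ binary digits. Let $n(a)$ be the number of ones in $a$. For $e\in\{-1,\dots,k\}$, let $F(a,e)$ be the number of non-empty prefixes of $a$ with at most $e$ ones. Using the other two workspace registers for $a$ and $e$, we repeat the following instructions $\ell$ times:
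\begin{gather*}
a\leftarrow\lfloor x/2^{K-k}\rfloor,\qquad x\leftarrow2^k(x-2^{K-k}a),\qquad e\leftarrow\min\{\max\{r,-1\},k\},\\
y\leftarrow y+F(a,e),\qquad r\leftarrow r-n(a).
\end{gather*}
Each pass reads the next $k$ letters of $\mathsf w_{b_i}$. At its start, $r$ equals $r_i$ minus the number of ones already read. So $F(a,e)$ counts the prefixes in \eqref{prefix} that end among the new letters, and the $\ell$ passes add $s_i$ to $y$.

On the integers in $[0,2^K)$, the first instruction agrees with a piecewise linear function with at most $2^{k+1}\le2W$ breakpoints. The pair $(a,e)$ is determined by the integer $(k+2)a+e$, which takes $(k+2)2^k\le W^2$ values. Hence $F$ is interpolated by a piecewise linear function of this integer with at most $W^2$ breakpoints, and $n(a)$ needs at most $W$ breakpoints. Each pass thus has bounded cost. \qed

\subsection{Proof of Lemma \ref{count}}

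Put $s:=mW(1+|\cT|)$. Once the patterns of the preceding layers are fixed at all the $z_i$, the inputs of the next layer are at most $s$ polynomials of degree at most $L+2$ in the $D$ variables. As $d\le W$, the same holds at the output for the numbers $\phi_{\theta,l}(z_i)-t$. Applying \eqref{warren} to each of these $L+1$ stages bounds the number of records by
$$
(8e(L+2)s)^{D(L+1)}\le2^{C_0ADL\log(WL)}.
$$
Alternatively, list these polynomials separately for each $z_i$ and each of the $2^{WL}$ possible patterns at $z_i$. The list has at most $(L+1)s2^{WL}$ members, and its signs determine the record, one layer after another. A single application of \eqref{warren} gives the bound
$$
\big(8e(L+2)(L+1)s2^{WL}\big)^D\le2^{C_0ADLW}.
$$
The smaller of the two bounds is the one claimed. \qed

\end{document}
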